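# Being Optimistic Without a Union Bound: A DKW Inequality for CVaR Estimates in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic estimates of the conditional value at risk (CVaR) can be computed by lowering the estimated return CDF by $c/\sqrt{n(s,a)}$ in every distributional Bellman backup. Keramati et al. (2020) proved that this works for stationary policies, with a shift $c$ that grows with the number of states and actions. We show that, at any given starting pair and risk level, the same operator fails to be optimistic with probability $O(e^{-2c^2})$, just as for a single i.i.d. sample. The bound does not depend on the size of the MDP, the discount factor, the risk level or the sample counts, and it holds for history-dependent policies. For stationary policies we also find the smallest shift that gives optimism at all risk levels and at $k$ starting pairs with probability $1-\delta$. Up to a vanishing additive term it is $\sqrt{\tfrac12\ln(\min\{|\mathcal S||\mathcal A|,k\sqrt\rho\}/\delta)}$, where $\rho$ is the ratio of the largest sample count to the smallest.

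## Introduction

When a treatment or an investment strategy will be used only once, its worst outcomes can matter more than its average. CVaR, the mean of the lowest $\alpha$-fraction of outcomes, is a standard objective for such decisions. To judge from limited data whether a policy could have a good CVaR, a reinforcement learning (RL) agent needs an upper confidence bound that is valid and no larger than necessary.

Keramati et al. (2020) proposed a simple construction, inspired by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. After each empirical Bellman backup, move probability mass $c/\sqrt{n(s,a)}$ from the bottom of the return distribution to the top. Their main theorem says that, for a stationary policy in a finite MDP, a shift $c=O(\ln(|\mathcal S||\mathcal A|/\delta))$ makes the fixed point optimistic at every pair and risk level with probability $1-\delta$. Their appendix in fact gives a condition of order $\sqrt{\ln(|\mathcal S||\mathcal A|/\delta)}$, and we compare against this stronger version.

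Their proof requires the shift to cover the sampling error at every state-action pair. It therefore pays for the whole MDP even when only one starting pair is of interest. It also leaves out history-dependent policies, although CVaR-optimal policies generally depend on the history.

In this paper we remove both limitations without changing the operator. For example, with $c=4$ the estimate at a given pair and risk level is optimistic with probability above $98.8\%$, for any policy in any finite or countable MDP. With $c=5$ the failure probability is below $10^{-12}$. We then treat all risk levels at once and prove nearly matching lower bounds.

In a large MDP, a constant shift will fall short of the sampling error at many pairs, and a trajectory may revisit such a pair many times. We show that the unused shift elsewhere along the trajectory pays for these errors.

## Background and Notation

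For a CDF $F$ on $[0,1]$ and $\alpha\in(0,1]$ (Rockafellar and Uryasev 2000; Acerbi and Tasche 2002),
$$
\operatorname{CVaR}_\alpha(F)=\frac1\alpha\int_0^\alpha F^{-1}(p)\,dp=\max_{\nu\in[0,1]}\Big\{\nu-\frac1\alpha\int_0^\nu F(u)\,du\Big\}.\tag{1}
$$
Lowering a CDF thus cannot decrease its CVaR at any level.

We consider a Markov decision process (MDP) with finite or countable state and action spaces $\mathcal S,\mathcal A$ and discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ for a pair. Rewards are bounded and scaled to $[0,1-\gamma]$, so returns lie in $[V_{\min},V_{\max}]=[0,1]$.

A history of length $t$ is $h=(x_0,r_0,\dots,r_{t-1},x_t)$. The environment responds to $x_t$ with a reward and a next state, $W=(r,s')$. The policy $\pi$ then draws $a'\sim\pi(\cdot\mid h,W)$, giving the next history $h'$. A policy may be any measurable kernel that does not depend on the data. We write $Z_\pi(h)$ for the distribution of the return-to-go after $h$.

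The data consist of $n(x)\ge1$ samples $(r_i,s_i')$ at each pair $x$. All samples are independent and the counts are fixed in advance. Let $n_{\min}=\min_x n(x)$. Our results cover two empirical models:

- The *joint model* draws $W=(r_i,s_i')$ with $i$ uniform.
- The *product model* draws $W=(r_i,s_j')$ with $i,j$ independent and uniform. This is the model of Keramati et al., and it assumes that the true reward and next state are independent given $x$.

**Distributional Reinforcement Learning.** Let $\mathcal Z$ be the set of measurable families of distributions on $[0,1]$ indexed by histories. The empirical distributional Bellman operator (Bellemare, Dabney, and Munos 2017) sets $\hat{\mathcal T}^\pi Z(h)$ to the law of $r+\gamma Y$, where $W$ follows the empirical model and $Y\sim Z(h')$. For a stationary policy it suffices to index by the last pair, which gives the usual operator.

## Optimistic Distributional Operator

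For a history ending in $x_t$, the optimism operator of Keramati et al. is
$$
F_{O_cZ(h)}(u)=\Big(F_{Z(h)}(u)-\frac{c\,\mathbf 1\{u<1\}}{\sqrt{n(x_t)}}\Big)^+ .
$$
They prove convergence of the optimistic backups in the Cramér distance. We use a routine variant for $W_\infty$, the supremum distance between quantile functions.

**Proposition 1.** *For every $c\ge0$, the operator $O_c\hat{\mathcal T}^\pi$ preserves the pointwise order of CDFs and has a unique fixed point $\tilde Z_\pi\in\mathcal Z$. From any initial point, the $T$-th iterate is within $\gamma^T$ of $\tilde Z_\pi$ in $W_\infty$ at every history.*

By (1), the CVaR of the iterates converges at every level. We write $\tilde F_x$ and $F_x$ for the CDFs of $\tilde Z_\pi(x)$ and $Z_\pi(x)$. We say that *optimism holds at $(x,\alpha)$* if $\operatorname{CVaR}_\alpha(\tilde F_x)\ge\operatorname{CVaR}_\alpha(F_x)$.

## Theoretical Analysis

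In the upper bounds we take $c\ge4$ and write
$$
c=d+4/d,\qquad d\ge2 .
$$
Since $d^2\ge c^2-12$, we have $e^{-2d^2}=O(e^{-2c^2})$. All proofs are in the appendix.

**Theorem 1 (one risk level).** *Let $\varepsilon=35e^{-2d^2}$. For every MDP, policy and choice of counts, and every event $E$ determined by the data with $\mathbb P(E)\ge\varepsilon$,*
$$
\mathbb E[\tilde F_x(u)\mid E]\le F_x(u)\qquad\text{for all }x\text{ and }u .
$$
*Consequently, for every pair $x$ and level $\alpha$,*
$$
\mathbb P\big(\operatorname{CVaR}_\alpha(\tilde Z_\pi(x))<\operatorname{CVaR}_\alpha(Z_\pi(x))\big)\le35e^{-2d^2}.
$$

For failure probability $\delta\le0.01$ it is enough to take $d=\sqrt{\frac12\ln(35/\delta)}$. Because the first inequality is linear, the theorem also applies to a random starting pair. Because the policy may depend on the history, it gives optimism for control too.

**Corollary 1.** *Fix $x$, $\alpha$ and a class $\Pi$ of policies, for example all history-dependent ones. With probability at least $1-35e^{-2d^2}$,*
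$$
\sup_{\pi\in\Pi}\operatorname{CVaR}_\alpha(\tilde Z_\pi(x))\ge\sup_{\pi\in\Pi}\operatorname{CVaR}_\alpha(Z_\pi(x)).
$$

Next we control the whole CDF, which gives optimism at all risk levels on one event.

**Theorem 2 (all risk levels).** *There is a universal constant $C$ such that:*

*(a) For every MDP, policy and pair $x$,*
$$
\mathbb P\big(\exists u:\ \tilde F_x(u)>F_x(u)\big)\le C\sqrt{n(x)/n_{\min}}\;e^{-2d^2}.
$$

*(b) For a stationary policy in a finite MDP,*
$$
\mathbb P\big(\exists x,u:\ \tilde F_x(u)>F_x(u)\big)\le|\mathcal S||\mathcal A|\,e^{-2d^2}.
$$

With equal counts, part (a) is the one-sided DKW inequality, up to its leading constant, for the return of an arbitrary MDP. Part (b) is a short sharpening of the argument of Keramati et al. It gives their conclusion with $c=\sqrt{\frac12\ln(|\mathcal S||\mathcal A|/\delta)}+o(1)$, whereas the shift in their appendix is at least four times this leading term.

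Part (a) also bounds the overestimation without reference to the size of the MDP. We do not claim that the dependence on $\alpha$ and $\gamma$ in this bound is optimal.

**Corollary 2.** *With probability at least $1-2C\sqrt{n(x)/n_{\min}}\,e^{-2d^2}$, for all $\alpha\in(0,1]$,*
$$
0\le\operatorname{CVaR}_\alpha(\tilde Z_\pi(x))-\operatorname{CVaR}_\alpha(Z_\pi(x))\le\frac{2c}{\alpha(1-\gamma)\sqrt{n_{\min}}}.
$$

The failure probabilities in Theorems 1 and 2 are tight up to a polynomial in $c$. In particular, the count ratio is a real cost of asking for all levels at once.

**Theorem 3 (lower bounds).** *There is a universal $\kappa>0$ such that the following hold for all $c\ge1$ and $\gamma\in(0,1)$, in MDPs with a single action.*

*(a) For every $\alpha\in(0,1]$, there are a three-state MDP, counts and a pair $x$ such that optimism fails at $(x,\alpha)$ with probability at least $\kappa c^{-1}e^{-2c^2}$.*

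*(b) Let $k\ge1$, $L\ge4$ and $\rho\ge1$ be integers, and let $B=\min\{L,k\sqrt\rho\}$. There are an MDP with at most $L$ pairs, counts with $\max_xn(x)\le\rho\,n_{\min}$, and a set of at most $k$ pairs with the following property. With probability at least $\min\{3/8,\ \kappa Bc^{-3}e^{-2c^2}\}$, optimism fails at one of these pairs at some level.*

**Corollary 3 (the smallest valid shift).** *Let $k,L,\rho,B$ be as above, let $\delta\le1/3$, and put $\Gamma=\ln(B/\delta)$. Call $c\ge1$ valid if, for every stationary policy in every MDP with at most $L$ pairs and count ratio at most $\rho$, and every set of at most $k$ pairs, optimism holds at all those pairs and all levels with probability at least $1-\delta$. The infimum $c^\star$ of the valid shifts satisfies*
$$
\Gamma-\tfrac32\ln\Gamma-O(1)\le2(c^\star)^2\le\Gamma+O(1),
$$
*with universal constants. Hence $c^\star=\sqrt{\Gamma/2}+o(1)$ as $\Gamma\to\infty$.*

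## Related Work

The closest result is Theorem 1 of Keramati et al. (2020), which builds on the i.i.d. CVaR bounds of Thomas and Learned-Miller (2019). Liang and Luo (2022) use the same kind of CDF shift for the entropic risk, with $c$ of order $\sqrt{|\mathcal S|}$ up to logarithms.

Regret bounds for CVaR are given by Bastani et al. (2022), Wang, Kallus, and Sun (2023), and Chen (2026). Near-minimax Wasserstein rates for return distributions are given by Rowland et al. (2024) and Bringas Miranda, Garivier, and Cappé (2026). These works address regret or estimation error, and their confidence terms grow with the number of states. The CDF bands of Chandak et al. (2021) do not grow in this way, but they use independent complete trajectories and importance weights.

For expected return, Lee and Oh (2025) relax optimism to "quasi-optimism", and Zamir et al. (2026) avoid the logarithmic cost of a union bound by tolerating some underestimation. Our estimates remain exactly optimistic with high probability. The quadratic potentials in our proofs are a form of the law-of-total-variance argument, and the one for Theorem 2 is close to that of Lee and Oh.

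Several other tools have precedents:

- Replaying each stored transition at most once appears in Fonteneau et al. (2010) and Mandel et al. (2016). Kalyanakrishnan, Shah, and Guguloth (2025) analyze the empirical model through unbiased trajectories built from its samples.
- Conditioning on an event and dividing its relative entropy among the samples goes back to Csiszár (1984) and Marton (1986). A related idea appears in Unruh (2007).
- Splitting a double average into i.i.d. groups is due to Hoeffding (1963).
- Anton, Roy, and Tourky (2023) prove a DKW-type inequality for monotone random functions, and Reeve (2024) proves a local DKW inequality. We derive the versions we need directly.

## Conclusion

At a given starting pair and risk level, an MDP of any size needs essentially the same CDF shift as a single random variable. For stationary policies and all risk levels at once, the required shift is determined by $\min\{|\mathcal S||\mathcal A|,k\sqrt\rho\}$. Like the theorem they improve, our results concern the unprojected operator and counts fixed in advance. They do not cover adaptively collected data or give a regret bound. The constant $C$ from our proof is large and has not been optimized.

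## Appendix

### Theoretical Analysis

**Proof of Proposition 1.** Both operators preserve the order of CDFs by their definitions. The operator $O_c$ replaces a quantile function $q(p)$ by $q(p+c/\sqrt{n(x_t)})$, where $q$ is extended by the value $1$ beyond $p=1$. It is therefore a non-expansion in $W_\infty$.

Two CDFs $F,G$ are within $a$ in $W_\infty$ exactly when $F(u-a)\le G(u)\le F(u+a)$ for all $u$. Averaging these inequalities shows that $\hat{\mathcal T}^\pi$ is a $\gamma$-contraction in $\sup_hW_\infty$. In this metric $\mathcal Z$ is complete and has diameter $1$, so Banach's fixed-point theorem applies. ∎

#### Backups without replacement

The proofs of Theorems 1 and 2 share the following construction. Fix a starting pair $x_0$ and an integer $T\ge1$, and consider histories from $x_0$ of length $t\le T$. For $u\in\mathbb R$, put
$$
u_h=\gamma^{-t}\Big(u-\sum_{j<t}\gamma^jr_j\Big),\qquad F_h(u)=F_{Z_\pi(h)}(u_h).
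$$
Thus $F_h$ is the CDF of the total return given $h$. Let $f_W$ be the average of $F_{h'}$ over the next action. Under the true law of $W$ we have $\mathbb Ef_W=F_h$.

Start the iteration of $O_c\hat{\mathcal T}^\pi$ from the point mass at $1$. Let $X_h(u)$ be the CDF of the $(T-t)$-th iterate at $h$, evaluated at $u_h$. Call $h$ *settled* at $u$ if $u_h\ge1$, in which case $X_h(u)=F_h(u)=1$. If $h$ is unsettled, then $X_h(u)=0$ for $t=T$, and for $t<T$
$$
X_h(u)=\big(\hat{\mathbb E}X_{h'}(u)-c/\sqrt{n(x_t)}\big)^+,\tag{2}
$$
where $\hat{\mathbb E}$ is expectation under the empirical model and $\pi$.

Let $m_h=\#\{j<t:x_j=x_t\}$. Call $h$ *live* if $t<T$ and $m_h<n(x_t)/3$. We only need histories whose proper prefixes are all live. For live $h$, put
$$
N=N_h=n(x_t)-m_h,\qquad w=w_h=N_h^{-1/2}\le\bar w:=\sqrt{3/(2n_{\min})}.
$$

A *pool* $D$ for $h$ holds, for each pair $x$, a list of $n(x)-\#\{j<t:x_j=x\}$ rewards and a list of as many next states. It is *fresh* if it has the law of a data set with these counts. The data form a fresh pool for $x_0$.

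A *draw* at a live history picks $(i,j)$ uniformly from $\{1,\dots,N\}^2$ in the product model, or from its diagonal in the joint model. It takes $W=(r_i,s_j')$ from the lists of $x_t$ and deletes these two entries, leaving a pool $D'$. It then samples the next action from $\pi$, giving $h'$. We write $\mathbb A$ for the average over a draw with $D$ held fixed. For a fresh pool, two facts follow from independence of the samples.

**(F1)** The history $h'$ has its true conditional law, and $D'$ is a fresh pool independent of $h'$.

**(F2)** The possible index pairs split into cyclic diagonals of size $N$, and the $N$ values of $W$ on each diagonal are i.i.d. with the true law. So $\mathbb A$, applied to functions of $W$, is an average of empirical means of $N$ i.i.d. samples. By convexity, the bounds of Lemmas 3 and 4 below hold with $\mathbb A$ in place of the empirical mean.

Finally, define
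$$
G_h(u;D)=\begin{cases}1&\text{if $h$ is settled at $u$},\\ \big(\mathbb A\,G_{h'}(u;D')-(d+1/d)\,w_h\big)^+&\text{if $h$ is unsettled and live},\\0&\text{otherwise}.\end{cases}\tag{3}
$$
Lemma 1 below shows that $X_{x_0}\le G_{x_0}$ when $D$ is the data. With Proposition 1, this gives
$$
\tilde F_{x_0}(u)\le G_{x_0}(u';D)\qquad\text{whenever }u'\ge u+\gamma^T.\tag{4}
$$

#### Proof of Theorem 1

Put $\eta=\varepsilon/(5d^2)=7e^{-2d^2}/d^2$ and define
$$
\chi_0(y)=4\big((1-y)^+\big)^2,\qquad\chi=\min\{1,\chi_0\},\qquad\Psi(M,f)=Mf+\eta\,\chi(M/\varepsilon)\,f(1-f).
$$
On $[0,1]^2$, the function $\Psi$ is nonnegative and concave in $f$. It is nondecreasing in $M$, because $\chi$ is $4$-Lipschitz and $4\eta\le\varepsilon$. It equals $Mf$ when $M\ge\varepsilon$.

Fix $u$ and drop it from the notation. We claim that for every $h$, a fresh pool $D$ and every measurable weight $\psi(D)\in[0,1]$,
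$$
\mathbb E[\psi\,G_h]\le\Psi(M,F_h),\qquad\text{where }M=\mathbb E\psi.\tag{5}
$$

We use backward induction on the length of $h$. The claim is immediate if $h$ is settled or if $G_h$ vanishes identically. So assume that $h$ is live and unsettled, and that $dw\le1$.

Replacing $\psi$ by $\psi\mathbf 1\{G_h>0\}$ leaves the left side of (5) unchanged and does not increase the right side. We may therefore assume that $\psi=0$ wherever $G_h=0$. Then (3) gives
$$
\mathbb E[\psi G_h]=\mathbb E[\psi(D)\,G_{h'}(D')]-(d+1/d)wM .
$$
Let $M_W=\mathbb E[\psi(D)\mid W]$. By (F1), conditionally on $h'$ the pool $D'$ is fresh, and $\mathbb E[\psi(D)\mid W,D']$ is a weight on it with mean $M_W$. The induction hypothesis, followed by concavity in $f$ to average over the action, gives
$$
\mathbb E[\psi(D)\,G_{h'}(D')]\le\mathbb E\Psi(M_W,f_W).
$$
Writing $F=F_h$, it remains to prove that
$$
\mathbb E\Psi(M_W,f_W)\le\Psi(M,F)+(d+1/d)wM.\tag{6}
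$$
Let $V=\operatorname{Var}f_W$ and $g_W=f_W(1-f_W)$. Then $g_W\in[0,1/4]$ and $\mathbb Eg_W=F(1-F)-V$.

*Case 1: $M\le\varepsilon/2$.* Put $\xi=\mathbb Af_W-F$. By (F2) and Lemma 3,
$$
\mathbb E[M_Wf_W]=\mathbb E[\psi\cdot(F+\xi)]\le MF+dwM+\mathbb E(\xi-dw)^+\le MF+dwM+\eta V .
$$
Since $\chi\le1$, the other term of $\mathbb E\Psi(M_W,f_W)$ is at most $\eta F(1-F)-\eta V$. As $\chi(M/\varepsilon)=1$, adding the two bounds proves (6).

*Case 2: $M>\varepsilon/2$.* Now $\ln(1/M)\le2d^2$, so Lemma 2 gives
$$
K:=\mathbb E\Big[\frac{M_W}M\ln\frac{M_W}M\Big]\le2d^2w^2 .
$$
By Pinsker's inequality, reweighting the law of $W$ by $M_W/M$ moves it by at most $\sqrt{K/2}\le dw$ in total variation. With $y=M/\varepsilon$ and $y_W=M_W/\varepsilon$, it follows that
$$
\mathbb E[M_Wf_W]\le MF+dwM,\qquad\big|\mathbb E[(y_W-y)g_W]\big|\le y\,dw/4.\tag{7}
$$
The function $v\mapsto8v\ln v-\chi_0(v)$ is convex on $[0,\infty)$. Hence
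$$
\chi(y_W)\le\chi_0(y_W)\le\chi_0(y)+\chi_0'(y)(y_W-y)+8\Big(y_W\ln\frac{y_W}y-y_W+y\Big).
$$
The last bracket is nonnegative and has mean $yK$. Since $y>1/2$, we have $\chi_0(y)=\chi(y)$ and $|\chi_0'(y)|\le4$. Multiplying by $g_W$ and taking expectations gives
$$
\mathbb E[\chi(y_W)g_W]\le\chi(y)F(1-F)+y\,dw+2yK\le\chi(y)F(1-F)+5y\,dw,
$$
where the last step uses $dw\le1$. Since $5\eta y\,dw=wM/d$, this and the first bound in (7) prove (6). The induction is complete.

Apply (5) at $x_0$ with $\psi=\mathbf 1_E$, where $\mathbb P(E)\ge\varepsilon$. By (4),
$$
\mathbb E[\tilde F_{x_0}(u)\mid E]\le F_{x_0}(u+\gamma^T).
$$
Letting $T\to\infty$ and using right-continuity proves the first statement.

For the second, let $\nu$ attain the maximum in (1) for the true CDF $F_x$, and let
$$
E=\Big\{\int_0^\nu\tilde F_x>\int_0^\nu F_x\Big\}.
$$
Outside $E$, optimism holds at $(x,\alpha)$ by (1). If $\mathbb P(E)\ge\varepsilon$, integrating the first statement over $[0,\nu]$ contradicts the definition of $E$. Hence $\mathbb P(E)<\varepsilon$. ∎

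**Proof of Corollary 1.** Choose policies $\pi_j\in\Pi$ whose true CVaRs tend to the supremum. By Theorem 1 and the reverse Fatou lemma, with probability at least $1-\varepsilon$ optimism holds for infinitely many $j$. The claim holds on that event. ∎

#### Proof of Theorem 2

All suprema over $u$ below are over the rationals. At a live history $h$, put
$$
\xi_h(u)=\mathbb Af_W(u)-F_h(u),\qquad Q_h(u)=\mathbb A\big(f_W(u)-F_h(u)\big)^2 .
$$

*(a)* For $h$ of length $t\ge1$ with prefixes $h_j$, define
$$
\lambda_h=\frac1d\sum_{1\le j<t}w_{h_j},\qquad\phi_\lambda(f)=f+\lambda\Big(1-\frac{f^2}2\Big),\qquad\Delta_h(D)=\sup_u\big(G_h(u;D)-\phi_{\lambda_h}(F_h(u))\big)^+ .
$$
Here $\lambda_h$ is the surplus shift collected after the first step. If $h$ is not live, then $G_h\le F_h$ and $\Delta_h=0$. For live $h$ we claim that
$$
\Delta_h\le\mathbb A\Delta_{h'}+\sup_u\Big(\xi_h(u)-dw_h-\frac{\lambda_h}2Q_h(u)\Big)^+.\tag{8}
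$$

Write $\lambda=\lambda_h$. If $\lambda\ge1$, then $\phi_\lambda\ge1$ on $[0,1]$, so $\Delta_h=0$. Suppose $\lambda<1$. Only thresholds at which $h$ is unsettled and $G_h>0$ can contribute to $\Delta_h$. At such a threshold, (3), the inequality $\phi_{\lambda+w/d}\le\phi_\lambda+w/d$ and the concavity of $\phi_\lambda$ give
$$
\begin{aligned}
G_h&\le\mathbb A\Delta_{h'}+\mathbb A\phi_\lambda(f_W)-dw\\
&=\mathbb A\Delta_{h'}+\phi_\lambda(F_h)+(1-\lambda F_h)\xi_h-\frac\lambda2Q_h-dw .
\end{aligned}
$$
Since $(1-\lambda F_h)\xi_h\le\xi_h^+$, this proves (8).

By (F2) and Lemma 4(b), for a fresh pool the last term of (8) has expectation at most
$$
\frac{w_h}d\,e^{-2d^2}\,\zeta(d\lambda_h/w_h),
$$
where $\zeta$ is a universal, nonincreasing, integrable function. By (F1), we can unroll (8) in expectation along a trajectory of the true MDP, stopped at the first history that is not live. Along any such trajectory, with $w_t=w_{h_t}\le\bar w$ and $S_t=\sum_{1\le j<t}w_j$,
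$$
\sum_{t\ge1}w_t\,\zeta(S_t/w_t)\le\sum_{t\ge1}\int_{S_t}^{S_{t+1}}\zeta\big((v/\bar w-1)^+\big)\,dv\le C_0\bar w,\qquad C_0=\zeta(0)+\int_0^\infty\zeta .
$$
For the first draw, at $x_0$, we conclude that $\mathbb E\,\mathbb A\Delta_{h'}\le C_0\bar we^{-2d^2}/d$.

Let $w_0=n(x_0)^{-1/2}$. Histories of length one have $\lambda=0$. So if $G_{x_0}(u)>F_{x_0}(u)$ for some rational $u$, then (3) gives
$$
\mathbb A\Delta_{h'}+\sup_u\big(\xi_{x_0}(u)-dw_0\big)^+>w_0/d .
$$
By Markov's inequality and Lemma 4(a), this has probability at most $(C_0\bar w/w_0+1/4)e^{-2d^2}$, whatever the value of $T$.

Finally, suppose $\tilde F_{x_0}(u)>F_{x_0}(u)$ for some real $u$. By right-continuity there is a rational $u'>u$ with $F_{x_0}(u')<\tilde F_{x_0}(u)$. By (4), $G_{x_0}(u')>F_{x_0}(u')$ for all large $T$. Fatou's lemma now proves (a) with $C=\sqrt{3/2}\,C_0+1/4$.

*(b)* For each starting pair $x$, Lemma 4(a) and Markov's inequality give
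$$
\mathbb P\Big(\sup_u\xi_x(u)>c/\sqrt{n(x)}\Big)\le\frac{e^{-2d^2}}{4d(c-d)}\le e^{-2d^2}.
$$
Outside the union of these events, the CDF of $O_c\hat{\mathcal T}^\pi Z_\pi(x)$ is at most $F_x$ for every $x$. Since $\pi$ is stationary, this covers every history. By Proposition 1, the inequality passes to all iterates started from $Z_\pi$, and then to their limit. ∎

**Proof of Corollary 2.** Replace each reward $r$ by $1-\gamma-r$, keeping the behavior of the policy. Form the optimistic fixed point and reflect it by $v\mapsto1-v$ to obtain $\underline Z$. Two applications of Theorem 2(a) show that, with the stated probability, $\tilde F_x\le F_x\le F_{\underline Z(x)}$.

Let $\hat Z$ be the fixed point of $\hat{\mathcal T}^\pi$. In the Wasserstein metric $\sup_hW_1$, this operator is a $\gamma$-contraction, and $O_c$ moves any element by at most $c/\sqrt{n_{\min}}$. So $\tilde Z_\pi$ and $\underline Z$ are each within $c/((1-\gamma)\sqrt{n_{\min}})$ of $\hat Z$. The claim follows because $\operatorname{CVaR}_\alpha$ is $(1/\alpha)$-Lipschitz in $W_1$, by (1). ∎

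#### Proof of Theorem 3

At each state below, either the reward or the next state is deterministic, so the two empirical models coincide.

Let $\top$ be an absorbing state with reward $1-\gamma$. A *coin with gap* $\ell\in(0,1-\gamma]$ is a state that pays $1-\gamma-\ell$ or $1-\gamma$ with equal probability and then moves to $\top$. Give $\top$ and every coin $n$ samples.

Let $\hat p$ be the observed frequency of a coin's low reward. Its optimistic return has mass $(\hat p-c/\sqrt n)^+$ at $1-\ell$ and the rest at $1$. Put $\tau=1/(c\sqrt n)$, and call the coin *unlucky* if this mass is at least $1/2+\tau$.

By the central limit theorem, the probability $q$ of being unlucky tends to the standard normal tail probability at $2c+2/c$. We have $2c+2/c\le4c$ and $(2c+2/c)^2/2\le2c^2+6$. We may therefore fix $n\ge4$ so that
$$
q\ge\kappa_0c^{-1}e^{-2c^2}
$$
for a universal $\kappa_0>0$.

*(a)* Let the starting state pay $1-\gamma$ and move to a coin with probability $\alpha$, and to $\top$ otherwise. Give it $n_0$ samples, with observed transition frequency $\hat\alpha$. The true and optimistic returns are supported on $\{1-\gamma\ell,1\}$. Such a law with low mass $p$ has $\operatorname{CVaR}_\alpha=1-\gamma\ell\min\{1,p/\alpha\}$.

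The true low mass is $\alpha/2$. If the coin is unlucky, the optimistic low mass is at least $\hat\alpha(1/2+\tau)-c/\sqrt{n_0}$. For large $n_0$ this exceeds $\alpha/2$ with probability at least $3/4$. So optimism fails with probability at least $3q/4$.

*(b)* Among $J$ coins, at least one is unlucky with probability at least $\frac12\min\{1,Jq\}$. It suffices to construct an MDP with $J\ge B/(8c^2)$ coins in which, given that some coin is unlucky, optimism fails at a designated state with probability at least $3/4$.

If $\sqrt\rho<4c^2$, take $J=\min\{k,L-1\}\ge B/(4c^2)$ coins and designate all of them. An unlucky coin violates optimism at $\alpha=1$.

Otherwise, put
$$
m=\min\Big\{\Big\lfloor\frac{\sqrt\rho}{4c^2}\Big\rfloor,\Big\lfloor\frac L4\Big\rfloor\Big\},\qquad k'=\min\Big\{k,\Big\lfloor\frac L{4m}\Big\rfloor\Big\},\qquad n_0=\rho n,\qquad\theta=\frac1{3\sqrt{n_0}}.
$$
Let $r_0=0$, and let $r_j=\gamma(1-\gamma)\theta^{m-j}$ for $1\le j\le m$. Use $k'$ copies of the following component:

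- A designated root pays $0$ and moves uniformly to one of $y_1,\dots,y_m$.
- State $y_j$ pays $r_j$ and moves to its own coin, with gap $(r_j-r_{j-1})/\gamma$.
- The root and the $y_j$ have $n_0$ samples each.

There are $k'(2m+1)+1\le L$ states and $J=k'm\ge B/(8c^2)$ coins.

Put $v_j=\gamma(\gamma+r_j)$. The return from a root through $y_j$ is $v_{j-1}$ or $v_j$ with equal probability. So the root's true CDF $F$ equals $(j-\frac12)/m$ on $[v_{j-1},v_j)$ and vanishes below $v_0$.

Condition on the data of all coins, and suppose that coin $j$ of some component is unlucky. Let $\hat P_i$ be the observed transition frequencies at its root. Two optimistic backups give, for all $u\in[v_{j-1},v_j)$,
$$
\tilde F(u)\ge Y-\frac{2c}{\sqrt{n_0}},\qquad Y=\sum_{i<j}\hat P_i+\Big(\frac12+\tau\Big)\hat P_j .
$$
The variable $Y$ has mean $F(u)+\tau/m$ and variance at most $1/(4n_0)$. The choice of $m$ gives $\tau/m\ge4c/\sqrt{n_0}$. By Chebyshev's inequality, with probability at least $3/4$ we have $\tilde F-F\ge1/\sqrt{n_0}$ on the whole interval.

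Since $v_{j-1}-v_0\le\theta(v_j-v_0)$, on this event
$$
\int_0^{v_j}(\tilde F-F)\ge(v_j-v_0)\Big(\frac{1-\theta}{\sqrt{n_0}}-\theta\Big)>0 .
$$
At level $\alpha=\tilde F(v_j)>0$, the point $\nu=v_j$ attains the maximum in (1) for $\tilde F$. Therefore
$$
\operatorname{CVaR}_\alpha(\tilde F)=v_j-\frac1\alpha\int_0^{v_j}\tilde F<v_j-\frac1\alpha\int_0^{v_j}F\le\operatorname{CVaR}_\alpha(F).\qquad∎
$$

**Proof of Corollary 3.** By Theorem 2, the failure probability is at most $\min\{L,Ck\sqrt\rho\}\,e^{24-2c^2}$ for $c\ge4$. This gives the upper bound. Since $\delta<3/8$, Theorem 3(b) shows that every valid $c$ satisfies $2c^2+3\ln c\ge\Gamma+\ln\kappa$. The same then holds for $c^\star$. The upper bound gives $3\ln c^\star\le\frac32\ln\Gamma+O(1)$, and the lower bound follows. ∎

#### The cost of reusing samples

**Lemma 1.** *For every data set $D$ and every $u$, we have $X_{x_0}(u)\le G_{x_0}(u;D)$.*

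*Proof.* Fix $u$. Write $\bar X=1-X$ and $\bar G=1-G$, and put $\beta_h=\frac3c\sum_{j<t}n(x_j)^{-1/2}$. We show by backward induction that
$$
\bar G_h\le(1+\beta_h)\bar X_h
$$
for every history and pool reachable by draws from the data. At $x_0$ this is the lemma.

If $h$ is settled, both sides vanish. If $\bar X_h=1$, the claim is trivial. In the remaining case $t<T$, and (2) gives $\bar X_h=b+\hat{\mathbb E}\bar X_{h'}$, where $n=n(x_t)$ and $b=c/\sqrt n<1$.

Put $\mu=m_h/n$. The earlier visits to $x_t$ alone give $\beta_hb\ge3\mu$. If $\mu\ge1/3$, then $(1+\beta_h)\bar X_h\ge1$ and we are done.

Otherwise $h$ is live. With probability at least $1-2\mu$, the empirical model picks a reward and a next state that are both still in the pool. Conditionally on this, its choice is distributed as a draw. By the induction hypothesis and $\bar X_{h'}\le1$,
$$
(1+\beta_h)\bar X_{h'}\ge\bar G_{h'}-\frac3{c\sqrt n}.
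$$
It follows that
$$
(1+\beta_h)\bar X_h\ge b+3\mu+(1-2\mu)\Big(\mathbb A\bar G_{h'}-\frac3{c\sqrt n}\Big)\ge\mathbb A\bar G_{h'}+\frac{c-3/c}{\sqrt n}+\mu .
$$
Now $d+1/d\le c-3/c<\sqrt n$, and $(1-\mu)^{-1/2}\le1+\mu$ for $0\le\mu\le1/3$. Hence
$$
(d+1/d)\,w_h\le\frac{c-3/c}{\sqrt n}+\mu .
$$
By (3), $\bar G_h\le\mathbb A\bar G_{h'}+(d+1/d)w_h$, which completes the induction. ∎

### Technical lemmas

**Lemma 2.** *Consider a draw from a fresh pool $D$ at a live history. Let $\psi(D)\in[0,1]$ have mean $M>0$, and put $M_W=\mathbb E[\psi\mid W]$. Then*
$$
\mathbb E\Big[\frac{M_W}M\ln\frac{M_W}M\Big]\le\frac{\ln(1/M)}N .
$$

*Proof.* Reweight the law of $D$ by $\psi/M$. The new law has relative entropy at most $\ln(1/M)$ with respect to the old one.

On each diagonal in (F2), the $N$ values of $W$ are independent under the old law. By data processing and superadditivity of relative entropy with respect to a product measure, their $N$ marginal relative entropies sum to at most $\ln(1/M)$.

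The new law of the drawn $W$ is the average of all these marginals, and its density with respect to the true law is $M_W/M$. Convexity of relative entropy gives the result. ∎

**Lemma 3.** *Let $\xi$ be the centered mean of $N$ i.i.d. variables in $[0,1]$ with variance $V$. If $b=d/\sqrt N\le1$, then*
$$
\mathbb E(\xi-b)^+\le7Ve^{-2d^2}/d^2 .
$$

*Proof.* Put $\theta=4Nb$, so that $\theta b=4d^2$ and $\theta\ge4d^2$. Hoeffding's lemma gives $\ln\mathbb Ee^{\theta\xi}\le2d^2$. The inequality $e^y\le1+y+3.1y^2$, valid for $y\le4$, gives $\ln\mathbb Ee^{\theta\xi}\le50d^2V$. By convexity of the exponential,
$$
\mathbb Ee^{\theta\xi}-1\le e^{2d^2\min\{1,25V\}}-1\le25V(e^{2d^2}-1).
$$
The function $g(y)=e^{\theta y}-1-\theta y$ is convex and nonnegative, so $g(y)\ge g'(b)(y-b)^+$. Since $\mathbb E\xi=0$,
$$
\mathbb E(\xi-b)^+\le\frac{25V(e^{2d^2}-1)}{\theta(e^{4d^2}-1)}\le\frac{25V}{4d^2}e^{-2d^2}.\qquad∎
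$$

**Lemma 4.** *Let $f_1,\dots,f_N$ be i.i.d. random CDFs with mean $F$. Put $w=N^{-1/2}$, $\xi=\frac1N\sum_i(f_i-F)$ and $Q=\frac1N\sum_i(f_i-F)^2$. There is a universal, nonincreasing, integrable function $\zeta:[0,\infty)\to(0,\infty)$ such that, for all $d\ge1$ and $z\ge0$, with suprema over rational $u$,*
$$
\text{(a)}\quad\mathbb E\sup_u(\xi-dw)^+\le\frac w{4d}e^{-2d^2},\qquad\qquad\text{(b)}\quad\mathbb E\sup_u\Big(\xi-dw-\frac{zw}{2d}Q\Big)^+\le\frac wd\,e^{-2d^2}\zeta(z).
$$

*Proof.* Let $U_1,\dots,U_N$ be independent uniform variables on $[0,1]$, independent of everything else, with empirical CDF $\hat U$.

Suppose $g_1,\dots,g_N$ are i.i.d. $[0,1]$-valued random functions, all monotone in the same direction, with average $\bar g$. The process $\mathbf 1\{U_i\le g_i(u)\}$ has conditional mean $g_i(u)$. Being monotone and binary, it has the same law as the process $\mathbf 1\{U_i\le\mathbb Eg(u)\}$. So Jensen's inequality gives
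$$
\mathbb E\Phi(\bar g)\le\mathbb E\Phi(\hat U\circ\mathbb Eg)\tag{9}
$$
whenever $\Phi$ is a countable supremum of affine functions of point values.

*(a)* The one-sided DKW inequality (Massart 1990) gives $\mathbb P(\sup_p(\hat U(p)-p)>yw)\le e^{-2y^2}$ for $y\ge1$. By (9), the left side of (a) is at most $w\int_d^\infty e^{-2y^2}dy\le we^{-2d^2}/(4d)$.

*(b)* Put $\sigma=1/(128(2+z^{1/3}))$. We split the thresholds $u$ according to the size of $Q(u)$.

*Thresholds with $Q(u)\ge\sigma^2$.* Apply (a) with $d+z\sigma^2/(2d)$ in place of $d$. These thresholds contribute at most $\frac w{4d}e^{-2d^2-2z\sigma^2}$.

*Thresholds with $Q(u)<\sigma^2$.* Here $\frac1N\sum_i|f_i(u)-F(u)|<\sigma$, so $\xi(u)<\sigma$. They contribute nothing unless $dw<\sigma$, which we now assume.

For each multiple $\theta$ of $\sigma$ in $[0,1]$, define the monotone functions $g_i=(f_i-\theta)^+$ and $g_i'=(\theta-f_i)^+$. Let
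$$
H_\theta=\sup_{u:\,\mathbb Eg(u)\le2\sigma}\big(\bar g(u)-\mathbb Eg(u)\big)^+,\qquad H_\theta'=\sup_u\big(\min\{\mathbb Eg'(u),2\sigma\}-\bar g'(u)\big)^+,
$$
where an empty supremum is zero.

Given $u$ with $Q(u)<\sigma^2$, choose $\theta$ so that $\theta\le F(u)<\theta+\sigma$. At this $u$,
$$
\bar g\le2\sigma,\qquad\bar g'\le\sigma,\qquad\xi=(\bar g-\mathbb Eg)+(\mathbb Eg'-\bar g').
$$
The first bracket is at most $H_\theta$, since it is negative when $\mathbb Eg>2\sigma$. If $\mathbb Eg'\le2\sigma$, the second bracket is at most $H_\theta'$. If not, then $H_\theta'\ge\sigma>\xi$. In both cases $\xi(u)\le H_\theta+H_\theta'$. The contribution of these thresholds is therefore at most
$$
\sum_\theta\Big[\mathbb E(H_\theta-dw/2)^++\mathbb E(H_\theta'-dw/2)^+\Big].\tag{10}
$$

By (9), we may bound (10) by replacing $H_\theta$ with $\sup_{p\le2\sigma}(\hat U(p)-p)$ and $H_\theta'$ with $\sup_{p\le2\sigma}(p-\hat U(p))$.

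The process $(\hat U(p)-p)/(1-p)$ is a martingale in $p$, and $2\sigma\le1/2$. A Bernoulli variable $I$ with mean $p$ satisfies $\mathbb Ee^{\pm s(I-p)}\le e^{ps^2}$ for $0\le s\le1$. Doob's maximal inequality thus gives, for either sign and all $y\ge0$,
$$
\mathbb P\Big(\sup_{p\le2\sigma}\pm(\hat U(p)-p)>y\Big)\le\exp\big(-Nsy/2+2N\sigma s^2\big).
$$
Take $s=dw/(16\sigma)\le1$ and integrate over $y\ge dw/2$. Each expectation in (10) is then at most
$$
\frac{32\sigma w}d\,e^{-d^2/(128\sigma)}.
$$
There are at most $2/\sigma$ values of $\theta$, and $d^2/(128\sigma)\ge2d^2+z^{1/3}$. So (10) is at most $128\,(w/d)\,e^{-2d^2-z^{1/3}}$.

Adding the two contributions proves (b) with
$$
\zeta(z)=\frac14\exp\Big(-\frac{2z}{128^2(2+z^{1/3})^2}\Big)+128\,e^{-z^{1/3}},
$$
which is nonincreasing and integrable. ∎
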